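# A short proof of linear convergence of the SM gradient method for uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the theorem of Stanimirović and Miladinović that their accelerated gradient descent method with backtracking converges linearly for twice continuously differentiable, uniformly convex functions. The line search test and the update of the acceleration parameter depend on the same Taylor remainder. The two nested loops of the method therefore reduce to one recurrence, from which a lower bound on the steplength can be read off. No global upper bound on the Hessian is assumed, and the original rate estimate is recovered. The same recurrence covers strictly convex quadratic functions.

**Keywords** Line search · Gradient descent methods · Uniform convexity · Convergence rate

**Mathematics Subject Classifications** 90C30 · 65K05

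## 1 Introduction

This note concerns the problem

$$\min f(x),\quad x\in\mathbb R^n,$$

where $f$ is twice continuously differentiable and uniformly convex. For such functions, uniform convexity in the sense of [11] means that for some $m>0$

$$u^T\nabla^2f(x)u\ge m\|u\|^2,\quad \forall\,x,u\in\mathbb R^n. \tag{1.1}$$

Decreasing $m$ if necessary, we take $m\le1$. We write $g(x)=\nabla f(x)$ and $g_k=g(x_k)$, and all norms are Euclidean.

Gradient methods $x_{k+1}=x_k-a_kg_k$ differ in the choice of the steplength $a_k$. Armijo [2] shortens a trial step until $f$ decreases sufficiently. Barzilai and Borwein [3] use a scalar approximation of the Hessian, and Dai, Yuan and Yuan [7] obtain such approximations by interpolation. Following Andrei [1], Stanimirović and Miladinović [14] combined backtracking with an acceleration parameter, in an algorithm they called the SM method. Their main result [14, Theorem 4.1] states that $\|g_k\|\to0$ and that $x_k$ converges to the minimizer at least linearly. Its proof passes through a Lipschitz estimate for the gradient, three two-sided convexity inequalities and two case distinctions, and it ends with a theorem of Shi [13].

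The shortest route previously available, to our knowledge, is to adapt the analysis of gradient descent with backtracking in Boyd and Vandenberghe [4, Section 9.3.1]. That analysis first bounds the steplength from below and then applies Polyak's gradient inequality [12] (see also [8]). We keep its second part and simplify the first. For the SM method, *each trial step after the first is at least $\beta$ divided by the curvature observed in the preceding trial*, where $\beta$ is the backtracking factor. This holds whether the preceding trial was accepted or rejected, so the line search and the acceleration parameter need no separate estimates.

The tools behind this observation are known. The curvature we use is the optimal point-wise smoothness of Mishkin et al. [9], who also express the decrease of a gradient step through it. Its reciprocal is the step given by quadratic interpolation [10, Section 3.5], and Cavalcanti, Lessard and Wilson [6] use an equivalent quantity to choose a new step after a rejection. Counting rejected trials as iterations is customary in trust-region and stochastic line search analysis; see, for example, [5].

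Section 2 recalls the algorithm and Section 3 reduces it to one recurrence. Convergence is proved in Section 4, first for uniformly convex functions and then for quadratics. The last section compares the proof with the earlier ones.

## 2 The accelerated gradient descent algorithm

The following is Algorithm 3.2 of [14], with its line search written out.

**Algorithm 2.1** The SM method.

**Require:** Objective function $f$, point $x_0\in\mathbb R^n$, numbers $0<\sigma<1/2$ and $\sigma<\beta<1$.

1. Set $k=0$ and $\gamma_0=1$.
2. If $g_k=0$, stop.
3. (Backtracking) Let $t_k$ be the first $t$ among $1,\beta,\beta^2,\dots$ for which the trial step $a=t/\gamma_k$ satisfies
$$f(x_k-ag_k)\le f(x_k)-\sigma a\|g_k\|^2. \tag{2.1}$$
4. Set $a_k=t_k/\gamma_k$ and $x_{k+1}=x_k-a_kg_k$.
5. Compute
$$\gamma_{k+1}=2\gamma_k\frac{\gamma_k\,[f(x_{k+1})-f(x_k)]+t_k\|g_k\|^2}{t_k^2\|g_k\|^2}. \tag{2.2}$$
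If $\gamma_{k+1}<0$, replace it by $1$.
6. Set $k:=k+1$ and go to Step 2.

If the algorithm stops, it has reached the minimizer, and we continue $\{x_k\}$ as a constant sequence. A stopping test with a positive tolerance only truncates the sequence.

## 3 Reduction to one recurrence

For $y\ne x$, define the curvature $q(x,y)$ by the exact formula

$$f(y)=f(x)+g(x)^T(y-x)+\tfrac12\,q(x,y)\|y-x\|^2. \tag{3.1}$$

By Taylor's theorem, $q(x,y)=u^T\nabla^2f(\xi)u$, where $u=(y-x)/\|y-x\|$ and $\xi\in[x,y]$. In particular, $q(x,y)\ge m$.

A *trial* is a pair $(x,a)$, consisting of the current iterate and the step being tested in (2.1). We list all trials in order, both accepted and rejected.

**Lemma 3.1** *Under (1.1), the first trial is $(x_0,1)$, and each trial $(x,a)$ is followed by*

$$(x^+,a^+)=\begin{cases}(y,\ 1/q), & aq\le2(1-\sigma),\\ (x,\ \beta a), & aq>2(1-\sigma),\end{cases}\tag{3.2}$$

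*where $y=x-ag(x)$ and $q=q(x,y)$, until the algorithm stops. Consequently,*

$$a^+\ge\beta/q. \tag{3.3}$$

*Proof* For $y=x-ag(x)$, formula (3.1) reads

$$f(y)-f(x)=-a\left(1-\tfrac12aq\right)\|g(x)\|^2.$$

Substituted into (2.1), this gives $aq\le2(1-\sigma)$. Substituted into (2.2), with $a=t_k/\gamma_k$, it gives $\gamma_{k+1}=q>0$. This proves (3.2), and (3.3) follows because $\beta<1<2(1-\sigma)$. □

## 4 Convergence analysis

We first record two classical inequalities [4, Section 9.1.2], together with their proof.

**Proposition 4.1** *Under (1.1), the set $L_0=\{x\mid f(x)\le f(x_0)\}$ is compact, $f$ has a unique minimizer $x^*$, and*

$$\frac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac1{2m}\|g(x)\|^2,\quad\forall\,x\in\mathbb R^n. \tag{4.1}$$

*Proof* By (3.1) and completion of the square,

$$f(y)-f(x)\ \ge\ g(x)^T(y-x)+\frac m2\|y-x\|^2\ \ge\ -\frac1{2m}\|g(x)\|^2. \tag{4.2}$$

The first inequality shows that $f(y)\to\infty$ as $\|y\|\to\infty$, so $L_0$ is compact and a minimizer $x^*$ exists. Taking $x=x^*$, where $g$ vanishes, gives the left half of (4.1) and uniqueness. Taking $y=x^*$ gives the right half. □

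Let $M\ge1$ be any upper bound for the continuous function $\|\nabla^2f\|$ on the compact set

$$K=\{x-ag(x)\mid x\in L_0,\ 0\le a\le1/m\}.$$

**Theorem 4.1** *Let $f$ be twice continuously differentiable and satisfy (1.1). Then every line search in Algorithm 2.1 is finite, $\|g_k\|\to0$, and $x_k\to x^*$ at least linearly. More precisely, put $\Delta_k=f(x_k)-f(x^*)$ and $r=1-2\sigma\beta m/M\in(0,1)$. Then for all $k\ge0$*

$$\Delta_{k+1}\le r\Delta_k,\qquad \|x_k-x^*\|^2\le\frac{2\Delta_0}{m}\,r^k,\qquad \|g_k\|^2\le\frac{M\Delta_0}{\sigma\beta}\,r^k. \tag{4.3}$$

*Proof* Along the recurrence (3.2), $f(x)$ never increases, and $a$ never exceeds $1/m$ because $q\ge m$. Hence each segment $[x,y]$ lies in $K$, so $q\le M$ in every trial. By (3.3), every trial step is at least $\beta/M$, and this includes the initial step $1$. In particular, no line search continues indefinitely. Now (2.1) and (4.1) give

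$$\Delta_k-\Delta_{k+1}\ \ge\ \frac{\sigma\beta}{M}\|g_k\|^2\ \ge\ \frac{2\sigma\beta m}{M}\,\Delta_k. \tag{4.4}$$

Thus $\Delta_{k+1}\le r\Delta_k$ and $\Delta_k\le r^k\Delta_0$. The bound on $\|x_k-x^*\|$ follows from (4.1), and the bound on $\|g_k\|$ from the first inequality in (4.4). □

This completes the proof of the main theorem. The rest of the section is not needed for it.

**Remark 4.1** Theorem 4.1 contains the explicit estimate of [14]. There $M$ is a global bound on the Hessian, hence admissible here, and $L\ge m$ is a Lipschitz constant of $g$. The estimate is the middle inequality of (4.3) with $r$ replaced by

$$1-\frac{2\mu m^2}{M},\qquad \mu=\min\left\{\frac\sigma M,\frac{\sigma(1-\sigma)\beta}{L}\right\}.$$

Since $\mu m\le\sigma\beta$, this factor is at least $r$. The global bound, asserted in [14, Lemma 4.1], does not follow from uniform convexity, as $f(x)=x^2+e^x$ shows. The proof above does not use it.

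The convergence of the iterates in (4.3), as in [14], is R-linear. The acceptance condition in (3.2) also gives the stronger Q-linear property.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, for all sufficiently large $k$,*

$$\|x_{k+1}-x^*\|^2\le\left(1-\frac{\sigma\beta m}{M}\right)\|x_k-x^*\|^2.$$

*Proof* We may assume that no $g_k$ vanishes. Put $e_k=x_k-x^*$, $u_k=g_k/\|g_k\|$ and $A=\nabla^2f(x^*)$. We have $e_k\to0$, $g_k=Ae_k+o(\|e_k\|)$ and, by (4.1), $\|e_k\|\le\|g_k\|/m$. Together with the continuity of the Hessian, this gives

$$\frac{g_k^Te_k}{\|g_k\|^2}=u_k^TA^{-1}u_k+o(1),\qquad \gamma_{k+1}=q(x_k,x_{k+1})=u_k^TAu_k+o(1).$$

By the Cauchy–Schwarz inequality, the product of these two quantities is at least $1-o(1)$. Since $a_k\gamma_{k+1}\le2-2\sigma$, it follows that $a_k\|g_k\|^2\le(2-\sigma)g_k^Te_k$ for large $k$. Then

$$\|e_{k+1}\|^2=\|e_k\|^2-2a_kg_k^Te_k+a_k^2\|g_k\|^2\le\|e_k\|^2-\sigma a_kg_k^Te_k.$$

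Finally, $a_k\ge\beta/M$, and $g_k^Te_k\ge\Delta_k+\frac m2\|e_k\|^2\ge m\|e_k\|^2$ by (4.2) and (4.1). □

We turn to the quadratic function

$$f(x)=\tfrac12x^TAx-b^Tx, \tag{4.5}$$

where $A$ is symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors $v_1,\dots,v_n$.

**Theorem 4.2** *For the function (4.5), Algorithm 2.1 gives $\|g_k\|\to0$, and for all $k\ge1$ and all $i$*

$$|v_i^Tg_{k+1}|\le\delta\,|v_i^Tg_k|,\qquad \delta=\max\left\{1-\frac{\beta\lambda_1}{\lambda_n},\ \frac{\lambda_n}{\lambda_1}-1\right\}.$$

*Proof* The limit is a case of Theorem 4.1. Here every $q$ lies in $[\lambda_1,\lambda_n]$, so (3.2) and (3.3) give $\beta/\lambda_n\le a_k\le1/\lambda_1$ for $k\ge1$. It remains to note that $v_i^Tg_{k+1}=(1-a_k\lambda_i)\,v_i^Tg_k$. □

Since $\beta>\sigma/2$, this recovers [14, Theorem 4.2], and the hypothesis $\lambda_n<2\lambda_1$ made there is not needed for convergence. The componentwise estimate must start at $k=1$, here and in [14], because $\gamma_0=1$ is unrelated to $A$.

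## 5 Conclusion

The proof of the main theorem consists of one substitution into Taylor's formula (Lemma 3.1), the classical inequalities (4.1), and the chain (4.4). It uses no Lipschitz constant, no upper bound of $f(x)-f(x^*)$ or $\|g(x)\|$ in terms of $\|x-x^*\|$, and no external convergence theorem. All of these appear in [14].

An adaptation of the textbook argument [4] needs a bound on $\gamma_k$ to control the start of each line search. It then needs the descent lemma to produce an interval of acceptable steps, with a check that those steps stay where the Hessian is bounded. Finally, it compares the returned step with that interval, according to whether backtracking occurred. Here these estimates are replaced by the inequality $a^+\ge\beta/q$, which is visible in (3.2), and one compactness observation. The simplification relative to [4] lies entirely in this steplength argument; the closing contraction (4.4) is classical.

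## References

1. Andrei, N.: An acceleration of gradient descent algorithm with backtracking for unconstrained optimization. Numer. Algor. **42**, 63–73 (2006)
2. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pac. J. Math. **16**, 1–3 (1966)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
4. Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press, Cambridge (2004)
5. Cartis, C., Scheinberg, K.: Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. **169**, 337–375 (2018)
6. Cavalcanti, J.V., Lessard, L., Wilson, A.C.: Adaptive backtracking line search. arXiv:2408.13150 (2024)
7. Dai, Y.H., Yuan, J.Y., Yuan, Y.: Modified two-point stepsize gradient methods for unconstrained optimization. Comput. Optim. Appl. **22**, 103–109 (2002)
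8. Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636 (2016)
9. Mishkin, A., Khaled, A., Wang, Y., Defazio, A., Gower, R.M.: Directional smoothness and gradient methods: convergence and adaptivity. arXiv:2403.04081 (2024)
10. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
11. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
12. Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**, 864–878 (1963)
13. Shi, Z.-J.: Convergence of line search methods for unconstrained optimization. Appl. Math. Comput. **157**, 393–405 (2004)
14. Stanimirović, P.S., Miladinović, M.B.: Accelerated gradient descent methods with line search. Numer. Algor. **54**, 503–520 (2010)
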